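# Fractional Vertex Cuts Give the Optimal Rate of Weighted Kaplan–Meier Matching with a Common Metric for Both Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment can change both whether an event occurs and when. Li, Lanners and Engelhard (2026) estimate these two effects with Kaplan–Meier curves in nearest-neighbor matched groups. Each effect has its own weighted Euclidean distance, shared by the two arms. We ask how far the choice of distance can improve this estimator when censoring depends on covariates. We study the error at the center of a cube of fixed dimension, for twice differentiable models with known covariate sets and conditional independence graphs.

A weighted maximum distance attains the rate $n^{-2/(4+D)}$, where $D$ is the value of a fractional vertex cut problem. In the worst case, no distance fixed in advance does better, whatever its shape, and neither do learned diagonal weights. We also find the exact rate for weighted Euclidean distances whose weights may depend on $n$ and on the true outcome coefficients. Such distances can need nearly the square of the optimal sample size. Weighting by the true absolute coefficients can even be inconsistent in a correctly specified model. All lower bounds concern matched Kaplan–Meier estimators.

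## 1 Introduction

Loss to follow-up is rarely unrelated to a patient's characteristics. After a transplant, frail patients may relapse sooner, and patients who live far from the clinic may leave the study sooner. Suppose that neither trait affects the chance of cure, but that both are related to age. A group matched only on the predictors of cure then has dependent censoring, and its Kaplan–Meier curve levels off at the wrong height. Matching also on age may repair this, even if age has coefficient zero in the cure, timing and censoring models.

Li, Lanners and Engelhard (2026) proposed double variable importance matching to separate effects on cure from effects on timing. They weight covariates by the absolute coefficients of a mixture cure model and average the weights over the arms, so that matching follows a common rule. They prove consistency under a Lipschitz condition. They also show that, within an arm, their weights minimize a Lipschitz bound at a given total weight. This leaves open which distance minimizes the estimation error, and how small that error can be.

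In this work, we answer both questions at the level of rates. The bias of a matched curve travels along paths in the dependence graph of the covariates. For the cure effect, these paths join timing covariates to censoring covariates. For the timing effect, they join cure covariates to censoring covariates. If covariate $j$ is matched within its own caliper $h_j$, a path contributes bias of order $\prod_j h_j^2$. Several loose matches along a path can therefore replace one tight match. When one distance must serve two arms, this can be cheaper than any selection of variables.

Our contributions, under the assumptions of Section 3, are to (1) construct a weighted maximum distance with rate $n^{-2/(4+D)}$; (2) prove a matching lower bound for every distance fixed in advance; (3) give one distribution at which the same bound holds for all diagonal weights, including learned ones; (4) find the exact rates for weighted Euclidean distances fixed in advance and for weights that do not change with $n$; and (5) give conditions under which coefficient weighting is inconsistent.

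## 2 Literature Review

Learned diagonal distances underlie MALTS (Parikh et al., 2022) and variable importance matching (Lanners et al., 2023). The optimality theorems of Lanners et al. and Li et al. compare worst-case outcome discrepancies at equal total weight. The bias of inexact matching for average effects is studied by Abadie and Imbens (2006) and Jin (2026). Kennedy et al. (2024) give minimax rates for uncensored heterogeneous effects over all estimators, which is a different question from ours.

**Matching under Dependent Censoring.** The local Kaplan–Meier estimator is due to Beran (1981). Zeng (2004) adjusts a marginal survival curve through two fitted scores, one for failure and one for censoring. Smallest adjustment sets can be found as minimum vertex separators (Acid and de Campos, 1996; Smucler and Rotnitzky, 2022). Standard smoothing on a smallest separating set gives the rate $n^{-2/(4+D_F)}$ in the notation below, and this is the natural benchmark. Our dimension $D$ can be close to $D_F/2$. We know of no earlier result relating matching rates to fractional cuts.

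**Correlation Inequalities and Multicuts.** Our proofs borrow duplicated variables (Ginibre, 1970) and path expansions (Fisher, 1967) from statistical mechanics. Lemma 3 is close to the covariance estimate of Otto and Menz (Menz, 2014), whose positive-definiteness condition we do not need in fixed dimension. The grid examples follow the idea behind the multicut integrality gap of Saks, Samorodnitsky and Zosin (2004).

## 3 Setup and Estimands

We observe $n\ge 8$ independent copies of $(X,Z,Y,\delta)$. The covariates $X$ lie in $\mathcal X=[-1,1]^d$, and $Z\in\{0,1\}$ is the treatment. Time is scaled so that the horizon is $1$. For event time $T$ and censoring time $C$, we have $Y=\min(T,C,1)$ and $\delta=\mathbb I(T<C,\,T<1)$. A subject with no event before the horizon is cured.

Let $S_z(t\mid x)$ be the survival curve in arm $z$. For a survival curve $S$, the cure probability and the conditional mean event time are
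$$\Psi_\pi(S)=S(1),\qquad \Psi_\Delta(S)=\frac{\int_0^1S(t)\,dt-S(1)}{1-S(1)}.$$
Both lie in $[0,1]$. With $\Psi$ denoting either functional, the estimand is the effect at the query point $x=0$:
$$\theta=\Psi(S_1(\cdot\mid0))-\Psi(S_0(\cdot\mid0)).$$

### 3.1 Assumptions and Identification

We keep the consistency, unconfoundedness, positivity and conditionally non-informative censoring assumptions of Li et al. In particular, $T$ and $C$ are independent given $(X,Z)$. By their Proposition 1, $\theta$ is their $\pi(0)$ or $\Delta(0)$.

Write $S_z(t\mid x)=1-q_z(x)F_z(t\mid x)$, where $F_z(\cdot\mid x)$ is a distribution function with density $\ell_z(\cdot\mid x)$ on $(0,1)$. Let $G_z(t\mid x)=\Pr(C\ge t\mid X=x,Z=z)$, and let $f_z$ be the covariate density in arm $z$.

A function on $\mathcal X$ is *smooth* if it is $C^2$ and its partial derivatives of orders $0,1,2$ are bounded by $L$. The constant $L$ is fixed and sufficiently large in terms of $d$. For each arm we are given a graph $\Gamma_z$ on $\{1,\dots,d\}$ and covariate sets $A_z,B_z,J_z$, which may overlap.

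**Assumption 1 (Covariates).** $\Pr(Z=z)\ge1/4$, and $\log f_z$ is smooth. For distinct $u,v$ that are not adjacent in $\Gamma_z$, we have $\partial_u\partial_v\log f_z=0$.

The last condition says that $X_u$ and $X_v$ are independent in arm $z$ given the remaining covariates.

**Assumption 2 (Cure, timing and censoring).** For all $t$, the functions $q_z$, $\ell_z(t\mid\cdot)$ and $G_z(t\mid\cdot)$ are smooth. They depend only on the covariates in $A_z$, $B_z$ and $J_z$, respectively. Moreover, $1/L\le q_z\le1-1/L$ and $G_z(1\mid\cdot)\ge1/L$.

Let $\mathcal P$ be the class of such laws. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d$ and $L$.

### 3.2 Mixture Cure Model

Our lower bounds use only the subclass $\mathcal P_{\rm par}\subset\mathcal P$ in which the working model of Li et al. is correct. In this subclass the cure probability is logistic in $x$. Among non-cured subjects, $\log T$ is normal with variance $1$ and mean affine in $x$, truncated to $T<1$.

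## 4 Methodology

### 4.1 Matching Rules

A *rule* consists of a Borel function $\rho:\mathcal X\to\mathbb R$, read as the distance to the query point, and an integer $1\le K\le n/4$. In each arm we take the $K$ subjects with the smallest $\rho(X)$, breaking ties at random. If an arm has fewer than $K$ subjects, we take them all. The two Kaplan–Meier curves give
$$\hat\theta=\Psi(\hat S_1)-\Psi(\hat S_0),\qquad \mathrm{Risk}(P)=\mathbb E_P|\hat\theta-\theta|,$$
where an undefined value of $\Psi$ is set to $0$.

A rule is deterministic unless stated otherwise. It may depend on $n$, the estimand, the graphs and the covariate sets.

A rule is *weighted* if $\rho(x)=\|(\omega_jx_j)_j\|_r$ for some $r\in[1,\infty]$ and some nonzero $\omega\ge0$. Its *calipers* are $h_j=\min(1,\bar\rho/\omega_j)$, where $\{\rho\le\bar\rho\}$ occupies the fraction $2K/n$ of the cube. Li et al. use $r=2$, with $\omega_j^2$ equal to the absolute coefficient of covariate $j$ averaged over the arms.

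### 4.2 Bias Paths

Each estimand has *own* covariates $O_z$ and *other* covariates $U_z$:
$$(O_z,U_z)=(A_z,B_z)\ \text{ for }\pi,\qquad (O_z,U_z)=(B_z,A_z)\ \text{ for }\Delta.$$
We assume that $\mathcal O=O_0\cup O_1$ is nonempty.

A *bias path* is either a singleton in $\mathcal O$, or the vertex set of a simple path in $\Gamma_z$ from $U_z$ to $J_z$ for some $z$. Paths with one vertex are allowed. Define
$$D=\min\Big\{\sum_ja_j:\ a\in[0,1]^d,\ \ \sum_{j\in R}a_j\ge1\text{ for every bias path }R\Big\}.\tag{1}$$
By linear programming duality, $D-|\mathcal O|$ is the largest total flow that the two arms can send from $U_z$ to $J_z$. The flows avoid $\mathcal O$ and share a unit capacity at every other vertex.

### 4.3 Matching and Effect Estimation

> **Algorithm 1: Fractional Cut Matching** (run once for each estimand)
>
> 1. **Solve** (1), obtaining $a$ and $D$. Set $\epsilon=n^{-2/(4+D)}$.
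> 2. **Construct the distance** $\rho(x)=\max_{j:\,a_j>0}\epsilon^{-a_j/2}|x_j|$.
> 3. **Match** $K=\lceil\epsilon^{-2}/8\rceil$ subjects in each arm.
> 4. **Return** $\Psi(\hat S_1)-\Psi(\hat S_0)$.

## 5 Theoretical Results

The results hold for either estimand and for all graphs and covariate sets with $\mathcal O\neq\emptyset$. The proofs follow the references.

### 5.1 The Optimal Rate

**Theorem 1 (Upper bound).** Algorithm 1 satisfies $\sup_{P\in\mathcal P}\mathrm{Risk}(P)\lesssim n^{-2/(4+D)}$.

**Theorem 2a (Distances of any shape).** Every rule satisfies
$$\sup_{P\in\mathcal P_{\rm par}}\mathrm{Risk}(P)\gtrsim n^{-2/(4+D)}.$$

Theorem 2a needs no convexity, symmetry or continuity of $\rho$, but its unfavorable law depends on the rule. For weighted rules, one law suffices.

**Theorem 2b (Learned weights).** There is a law $P^*\in\mathcal P_{\rm par}$, not depending on $n$, at which every weighted rule satisfies
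$$\mathrm{Risk}(P^*)\ \gtrsim\ K^{-1/2}+\max_{R\text{ bias path}}\ \prod_{j\in R}h_j^2\ \gtrsim\ n^{-2/(4+D)}.\tag{2}$$
The bound $n^{-2/(4+D)}$ therefore also holds when $\omega,r,K$ are learned from an independent training set or chosen with full knowledge of $P^*$. If $\Gamma_0=\Gamma_1$, then $P^*$ is a randomized trial.

### 5.2 Euclidean Distances and Fixed Weights

Restricting covariates to a box preserves their conditional independences. Restricting them to an ellipsoid does not, because a large deviation in one coordinate leaves less room for the others. Bias can then skip the middle of a path.

Call $M$ a *cut* if it meets every bias path, and let $D_F$ be the smallest size of a cut. Given a cut $M$ and a set $I$, let $\partial_zI$ be the set of vertices of $M$ reachable from $I$ by a path in $\Gamma_z$ that meets $M$ only at its last vertex. In particular, $I\cap M\subseteq\partial_zI$.

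Let $D_E$ be the minimum of $\sum_{j\in M}a_j$ over cuts $M$ and vectors $a\in[0,1]^M$ such that $a=1$ on $\mathcal O$ and
$$\sum_{j\in\{u,v\}}a_j\ge1\qquad\text{for all }z,\ u\in\partial_zU_z,\ v\in\partial_zJ_z.\tag{3}$$
When $u=v$, this constraint reads $a_u\ge1$.

**Theorem 3a (Weighted Euclidean distances).** Over weighted rules with $r=2$,
$$\inf_{\omega,K}\ \sup_{P\in\mathcal P}\mathrm{Risk}(P)\asymp n^{-2/(4+D_E)}.$$
The lower bound holds even among laws that share the survival curves of $P^*$. It therefore also covers weights computed from the true cure and timing coefficients.

**Theorem 3b (Fixed weights).** If $\omega$ does not depend on $n$, then $\mathrm{Risk}(P^*)\ge c\,n^{-2/(4+D_F)}$ for all $r$ and $K$, with $c=c(\omega,d,L)>0$. Equal weights on a smallest cut, with a suitable $K$, attain this rate uniformly over $\mathcal P$.

**Proposition 1.** We have $D\le D_E\le D_F\le\min(2D,\tfrac32D_E)$. If the arms share $\Gamma_z$, $U_z$ and $J_z$, then $D=D_E=D_F$. The supremum of $D_E/D$ over all dimensions, graphs and covariate sets is $2$.

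### 5.3 Consequences for Double Matching

If censoring does not depend on covariates, as in the simulations of Li et al., then $D=D_F=|\mathcal O|$. Matching on the own covariates is then rate-optimal. Otherwise it can fail.

**Corollary 1.** Suppose that some bias path avoids $\mathcal O$. Then the weights of Li et al., computed from the true coefficients, have $\mathrm{Risk}(P^*)\gtrsim1$ for every $K$.

Suppose also that $|\mathcal O|\ge4$. Then weights computed from any $\sqrt n$-consistent coefficient estimates on an independent training set have $\liminf_n\mathrm{Risk}(P^*)>0$, for every sequence $K$.

This does not contradict their consistency theorem, which requires the whole survival curve to be Lipschitz in a fixed matching distance.

**Corollary 2.** If a single rule must serve both estimands, the best worst-case rate for the larger of its two risks is $n^{-2/(4+|A_0\cup A_1\cup B_0\cup B_1|)}$.

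Comparing this dimension with the two values of $D$ gives the exact gain in rate from matching twice.

## 6 Examples

Each example has one isolated own covariate in addition to those described. Reaching error $\epsilon$ takes a sample of order $\epsilon^{-(4+D)/2}$, and likewise for $D_E$ and $D_F$.

**Star.** In both arms, a hub is joined to $s$ covariates that form $U_z$ and to $s$ more that form $J_z$. The hub enters none of the three models. By (2), giving it weight zero raises the dimension from $2$ to at least $s+1$.

**Triangle.** Both graphs are a triangle, with $U_0=\{1\}$, $J_0=\{2,3\}$, $U_1=\{2\}$ and $J_1=\{3\}$. Every edge is a bias path, so $a=1/2$ is optimal on the triangle. The optimal rate is $n^{-4/13}$, whereas fixed weights give $n^{-2/7}$.

**Grids.** The covariates form an $s\times s$ array, with $s\ge2$. The first and last columns are $U_0$ and $J_0$. The first and last rows are $U_1$ and $J_1$. In the *layered grid*, two cells are adjacent in $\Gamma_0$ if their columns differ by at most one, and in $\Gamma_1$ if their rows do. In the *king's grid*, both arms use the intersection of these two graphs.

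| Example | $D$ | $D_E$ | $D_F$ |
|---|---|---|---|
| Star | $2$ | $2$ | $2$ |
| Triangle | $5/2$ | $5/2$ | $3$ |
| King's grid | $s+1$ | at least $4s/3$ | $2s$ |
| Layered grid | $s+1$ | $2s-1$ | $2s$ |

The grid values are proved in Section A.8. In the layered grid, the best Euclidean rule needs on the order of $n^{(2s+3)/(s+5)}$ subjects to equal the worst-case accuracy of Algorithm 1 with $n$ subjects. This exponent tends to $2$ as $s$ grows.

## 7 Conclusion

Under covariate-dependent censoring, the best rate of weighted Kaplan–Meier matching depends on how the covariates are connected. Outcome coefficients alone do not determine it.

The results have limits. The graphs and covariate sets are taken as known, and the constants grow with $d$. Fractional dimensions arise only because both arms use the same rule. Learned non-diagonal distances, such as distances between fitted scores, fall outside our lower bounds, as do estimators that reweight for censoring. For Euclidean weights learned from data, we prove the lower bound with $D$ and leave the one with $D_E$ open.

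---

# Supplementary Materials

## A Proofs

In this section, "smooth" allows any bound of size $O(1)$, and an empty maximum is $0$. For a positive function $f$ and a measure $\nu$, we write $f\nu$ for the probability measure proportional to $f\,d\nu$.

### A.1 Reduction to a Population Bias

Let $\lambda$ be the uniform law on $\mathcal X$. Give each subject an independent uniform tie-breaker $\upsilon$ and the rank
$$V=\lambda\{\rho<\rho(X)\}+\upsilon\,\lambda\{\rho=\rho(X)\}.$$
Almost surely, matching selects the smallest ranks in each arm.

If $X\sim\lambda$, then $V$ is uniform, and we call the law $\nu_p$ of $X$ given $V\le p$ a *window*. Its Lebesgue density is at most $1/p$.

Choose $p_z$ so that $\Pr(Z=z,V\le p_z)=K/n$. Then $p_z\asymp K/n$. Put $\mu_z=f_z\nu_{p_z}$, and let $\bar S_z$ be the survival curve with hazard
$$\frac{\mathbb E_{\mu_z}[G_z(t\mid X)\,q_z(X)\,\ell_z(t\mid X)]}{\mathbb E_{\mu_z}[G_z(t\mid X)\,S_z(t\mid X)]}.\tag{4}$$
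The *bias* of arm $z$ is $b_z=\Psi(\bar S_z)-\Psi(S_z(\cdot\mid0))$.

The denominator in (4) and the integral of (4) over $[0,1]$ are both at least $L^{-2}$. Hence $1-\bar S_z(1)\gtrsim1$. Since $\Psi$ is bounded, every survival curve $S$ satisfies
$$|\Psi(S)-\Psi(\bar S_z)|\lesssim\|S-\bar S_z\|_\infty.\tag{5}$$

**Lemma 1.** For every rule and every $P\in\mathcal P$,
$$\big|\mathrm{Risk}(P)-|b_1-b_0|\big|\lesssim K^{-1/2}.$$

**Proof.** Fix $z$. Conditionally on $\{Z=z,V\le p_z\}$, let $N(t)=\Pr(Y\le t,\delta=1)$ and $Q(t)=\Pr(Y\ge t)$. Then $\Lambda=\int dN/Q$ is the integral of (4). Let $\hat N,\hat Q,\hat\Lambda$ be the empirical versions in the matched group, and set $e=\|\hat N-N\|_\infty+\|\hat Q-Q\|_\infty$.

The number $k$ of subjects with $Z=z$ and $V\le p_z$ is binomial with mean $K$. Given $k$, these subjects are i.i.d. They and the matched group are nested sets that differ by at most $|k-K|$ subjects. Since $\mathbb E(k-K)^2\le K$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb Ee\lesssim K^{-1/2}$.

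Suppose that $e\le L^{-2}/2$. Integration by parts in
$$\hat\Lambda-\Lambda=\int Q^{-1}\,d(\hat N-N)+\int(\hat Q^{-1}-Q^{-1})\,d\hat N$$
gives $\|\hat\Lambda-\Lambda\|_\infty\lesssim e$. In Duhamel's identity
$$\frac{\hat S_z(t)}{\bar S_z(t)}-1=-\int_0^t\frac{\hat S_z(u-)}{\bar S_z(u)}\,d(\hat\Lambda-\Lambda)(u),$$
the integrand has variation $O(1)$. A second integration by parts gives $\|\hat S_z-\bar S_z\|_\infty\lesssim e$. For larger $e$ this bound is trivial. Now apply (5). ∎

For a weighted rule, $\nu_p$ is uniform on a set that is invariant under changing the sign of any coordinate. For $p=2K/n$, this set lies between the centered boxes with half-widths $h_j/d$ and $h_j$. Therefore
$$\prod_jh_j\asymp K/n.\tag{6}$$
For general $p$, the corresponding half-widths increase with $p$, and their product is of order $p$. Thus every window with $p\asymp K/n$ has half-widths of order $h_j$.

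### A.2 Two Bounds on Bias

**Lemma 2.** Let $\nu$ be supported on $\prod_j[-h_j,h_j]$ and invariant under coordinate sign changes, and let $\mu=f_z\nu$. Let $\phi$ be smooth and depend only on $x_I$, and let $|\chi|,|\nabla\chi|\le\eta$. Then
$$\big|\mathbb E_\mu[(\phi(X)-\phi(0))\chi(X)]\big|\lesssim\eta\max_{j\in I}h_j^2.$$

**Proof.** Write $\phi(x)-\phi(0)=\sum_{j\in I}x_j\phi_j(x)$, with $\phi_j(x)=\int_0^1\partial_j\phi(tx)\,dt$. The function $\phi_j\chi f_z$ has Lipschitz constant $O(\eta)$. Averaging over the sign of $x_j$ therefore bounds $\int x_j\phi_j\chi f_z\,d\nu$ by $O(\eta h_j^2)$. The normalizing constant is of order one. ∎

To *freeze* arm $z$ means to replace its own component by the value at the query point. For $\pi$ we replace $q_z$ by $q_z(0)$, and for $\Delta$ we replace $F_z$ by $F_z(\cdot\mid0)$. The frozen curves $S_z^\circ(\cdot\mid x)$ depend only on $x_{U_z}$. Every mixture of them has $\Psi$-value $\Psi(S_z(\cdot\mid0))$.

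Put $\alpha_z=\max_{j\in O_z}h_j^2$. For a weighted rule, Lemma 2 shows that freezing changes both expectations in (4) by $O(\alpha_z)$. By (5),
$$\text{freezing changes }b_z\text{ by }O(\alpha_z).\tag{7}$$

**Lemma 3.** Let $\nu$ be a product of probability measures on intervals $[-h_j,h_j]\subseteq[-1,1]$, and let $\mu=f_z\nu$. If $\phi$ depends only on $x_I$ and $\psi$ only on $x_J$, then
$$|\mathrm{Cov}_\mu(\phi,\psi)|\lesssim\|\nabla\phi\|_\infty\|\nabla\psi\|_\infty\max_R\prod_{j\in R}h_j^2,$$
where $R$ ranges over the simple paths in $\Gamma_z$ from $I$ to $J$.

**Proof.** Scale both gradients to be at most $1$. For independent $X,X'\sim\mu$, twice the covariance equals $\mathbb E[(\phi(X)-\phi(X'))(\psi(X)-\psi(X'))]$.

For $\sigma\in\{\pm1\}^d$, let $x^\sigma$ have $j$th coordinate $x_j$ if $\sigma_j=1$ and $x_j'$ otherwise. The measure $\nu\otimes\nu$ is invariant under $(x,x')\mapsto(x^\sigma,x^{-\sigma})$. So it suffices to fix $x,x'$ and bound the average over $\sigma$ of $\tilde\phi\,\tilde\psi\,e^{\mathcal H}$, where
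$$\tilde\phi(\sigma)=\phi(x^\sigma)-\phi(x^{-\sigma}),\qquad \mathcal H(\sigma)=\log f_z(x^\sigma)+\log f_z(x^{-\sigma}),$$
and $\tilde\psi$ is defined like $\tilde\phi$.

Expand these functions in the monomials $\sigma_W=\prod_{j\in W}\sigma_j$.

- The function $\tilde\phi$ is odd, so it involves only sets $I'\subseteq I$ of odd size. The coefficient of $\sigma_{I'}$ is $O(h_j)$ for each $j\in I'$. The same holds for $\tilde\psi$ and odd sets $J'\subseteq J$.
- The function $\mathcal H=\sum_Wc_W\sigma_W$ is even, so it involves only sets of even size. For distinct $u,v\in W$, the coefficient $c_W$ is a signed average of mixed differences in $u$ and $v$. Hence $|c_W|\lesssim h_uh_v$, and $c_W=0$ unless $W$ is a clique.

Now expand
$$e^{\mathcal H}=e^{c_\emptyset}\prod_{W\ne\emptyset}\cosh(c_W)\,(1+\sigma_W\tanh c_W).$$
The average becomes a sum of $O(1)$ terms, each indexed by $I'$, $J'$ and a family $\mathcal W$ of even cliques. A term vanishes unless every vertex lies in an even number of these sets.

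Consider a nonvanishing term. Some connected component of the hypergraph $\mathcal W$, possibly an isolated vertex, meets $I'$ in an odd number of vertices. All members of $\mathcal W$ have even size, so a parity count shows that this component also meets $J'$.

Take a shortest sequence $v_1\in I',\dots,v_k\in J'$ in which consecutive vertices share a member of $\mathcal W$. By minimality, the vertices are distinct, and so are the members used. The sequence is thus a simple path in $\Gamma_z$, and the term is at most a constant times
$$h_{v_1}h_{v_k}\prod_{i<k}h_{v_i}h_{v_{i+1}}=\prod_ih_{v_i}^2.\qquad∎$$

### A.3 Proof of Theorem 1 and the Upper Bounds in Theorems 3a and 3b

Let $a$ be feasible for (1) and supported in a set $M$. Put $D'=\sum_ja_j$, $\epsilon=n^{-2/(4+D')}$ and $K=\lceil\epsilon^{-2}/8\rceil$. Use the weights $\omega_j=\epsilon^{-a_j/2}$ on $M$ and $0$ elsewhere.

By (6), the ratios $h_j/\epsilon^{a_j/2}$ have product of order one. They are all at most $1$ if $\bar\rho\le1$, and all at least $1$ otherwise. In either case $h_j^2\lesssim\epsilon^{a_j}$. In particular, $\alpha_z\lesssim\epsilon$.

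It suffices to prove that
$$|\mathrm{Cov}_{\mu_z}(\phi,\psi)|\lesssim\epsilon\quad\text{for all smooth }\phi(x_{U_z})\text{ and }\psi(x_{J_z}).\tag{8}$$
Indeed, after freezing, (8) lets us factor $\mathbb EG_z(t\mid X)$ out of both expectations in (4), with error $O(\epsilon)$. What remains is the hazard of the mixture $\mathbb E_{\mu_z}S_z^\circ$, which has the correct $\Psi$-value. Then (5) and (7) give $|b_z|\lesssim\epsilon$, and Lemma 1 gives $\mathrm{Risk}\lesssim\epsilon$.

**Theorem 1.** For $r=\infty$ the window is a box, so (8) follows from Lemma 3 and the constraints in (1).

**Theorems 3a and 3b.** Let $(M,a)$ be feasible in the definition of $D_E$, and let $r$ be arbitrary. The first and last vertices in $M$ of a path from $U_z$ to $J_z$ lie in $\partial_zU_z$ and $\partial_zJ_z$. So $a$, extended by zero, is feasible for (1).

Condition on $\mathcal A=(|X_j|)_{j\in M}$. The conditional law is $f_z$ times a product measure, whose factors are symmetric two-point laws on $M$ and uniform laws elsewhere. Lemma 3 bounds the conditional covariance by $O(\epsilon)$.

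It remains to bound the covariance of the conditional means. The window restricts only $x_M$, so $\phi_M=\mathbb E[\phi\mid X_M]$ can be computed under $f_z$. It is smooth, and by Assumption 1 it depends only on the coordinates in $\partial_zU_z$. Lemma 2, applied conditionally, gives
$$\mathbb E[\phi\mid\mathcal A]=\phi_M(0)+O\Big(\max_{u\in\partial_zU_z}h_u^2\Big).$$
The same holds for $\psi$ and $\partial_zJ_z$. The conditional means therefore have covariance $O(\max_{u,v}h_u^2h_v^2)$, which is $O(\epsilon)$ by (3). This proves (8). For Theorem 3b, take $a=1$ on a smallest cut. ∎

### A.4 Tools for the Lower Bounds

We describe the parametric model by an *own index* $\xi$ and an *other index* $\zeta$, both affine in $x$. Let $\eta$ be the log-normal location parameter.

- For $\pi$, take $\xi=\operatorname{logit}(1-q)$ and $\zeta=-\eta$.
- For $\Delta$, take $\xi=\eta$ and $\zeta=\operatorname{logit}q$.

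In both cases $\Psi(S)=m(\xi)$ for a bounded, infinitely differentiable function $m$. Put $\tau=1-S(1/2)$. The truncated log-normal family satisfies $\partial_\eta\mathbb Eu(T)=\mathrm{Cov}(u(T),\log T)$. It follows that $m'>0$ and $\partial\tau/\partial\zeta>0$.

A *test law* is a law in $\mathcal P_{\rm par}$ with indices of size $O(1)$ and a single dropout time. Specifically, $C=\infty$ with probability $g_z(X)\ge1/4$, and $C=1/2$ otherwise.

**Lemma 4.** At a test law, every rule has $\mathrm{Risk}\gtrsim K^{-1/2}$, and hence $|b_1-b_0|\lesssim\mathrm{Risk}$. If the own index of arm $z$ is constant, then $b_z=c\,\mathrm{Cov}_{\mu_z}(g_z,\tau)$ with a positive factor $c\asymp1$.

**Proof.** Condition on all covariates, treatments and tie-breakers, on the control outcomes, and on the treated arm's history through time $1/2$. No censoring occurs between $1/2$ and $1$. So the matched treated subjects still at risk carry equal Kaplan–Meier masses, each at least $1/K$.

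For $\pi$, let $W_1,\dots,W_k$ be their cure indicators. For $\Delta$, condition on these indicators too, and let $W_1,\dots,W_k$ be the event times of those not cured. In both cases $\hat\theta=c_0+c_1\sum_iW_i$ with $c_1\ge1/K$. The $W_i$ are conditionally independent, lie in $[0,1]$, and have variances of order one.

The second and fourth central moments of their sum show that its mean absolute deviation from any constant is $\gtrsim\sqrt k$. Also, $\mathbb E\sqrt k\ge\mathbb Ek/\sqrt K\gtrsim\sqrt K$. Thus $\mathrm{Risk}\gtrsim K^{-1/2}$, and Lemma 1 gives $|b_1-b_0|\lesssim\mathrm{Risk}$.

For the last claim, drop the subscript $z$ and write $s=1-\tau$. Integrating (4) gives
$$\bar S(t)=\mathbb ES(t\mid X)\ \ (t\le\tfrac12),\qquad \bar S(t)=\frac{\mathbb Es\ \mathbb E[gS(t\mid X)]}{\mathbb E[gs]}\ \ (t>\tfrac12).\tag{9}$$
For $\pi$, the function $q$ is constant, and $b=(1-q)\,\mathrm{Cov}(g,\tau)/\mathbb E[gs]$.

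For $\Delta$, the distribution $F$ is constant in $x$. The measure $-d\bar S$ equals $\mathbb Eq\,dF$ before time $1/2$ and $\vartheta\,\mathbb Eq\,dF$ afterwards, where
$$\vartheta=\frac{\mathbb Es\ \mathbb E[gq]}{\mathbb Eq\ \mathbb E[gs]}=1+\frac{\mathrm{Cov}(g,q)}{\mathbb Eq\ \mathbb E[gs]}\asymp1.$$
Let $F_*=F(1/2)$, and let $t_-<t_+$ be the conditional means of $F$ before and after $1/2$. Then
$$b=(\vartheta-1)\,\frac{F_*(1-F_*)(t_+-t_-)}{F_*+\vartheta(1-F_*)}.$$
Since $\tau=F_*q$, the claim follows. ∎

Next we vary the covariate density while keeping the window fixed. Fix an arm $z$ and let $\nu=\nu_{2K/n}$. Call $\varphi$ *admissible* if $|\varphi-1|\le1/5$ and the density proportional to $\varphi$ satisfies Assumption 1 for $\Gamma_z$. To *tilt by $\varphi$* means to take
$$f_z\propto\varphi,\qquad \Pr(Z=z)=\frac{\mathbb E_\lambda\varphi}{2\,\mathbb E_\nu\varphi}\in[\tfrac13,\tfrac34],$$
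with uniform covariates and no censoring in the other arm. This choice gives $p_z=2K/n$, so $\mu_z=\varphi\nu$.

Let $X,X'\sim\nu$ be independent, and write $\tilde X_j=X_j-X_j'$. A *test function* is a linear combination of products of factors $w(X)+w(X')$ and $w(X)w(X')$. Here each $w$ is a polynomial in one covariate, or in two covariates adjacent in $\Gamma_z$. For every edge $uv$,
$$\tilde X_u\tilde X_v=2(X_uX_v+X_u'X_v')-(X_u+X_u')(X_v+X_v')$$
is a test function.

**Lemma 5.** Suppose that $|\mathrm{Cov}_{\varphi\nu}(\tau,X_v)|\lesssim\mathcal E$ for every admissible $\varphi$. Then every test function $\Phi$ satisfies
$$\big|\mathbb E[(\tau(X)-\tau(X'))\,\tilde X_v\,\Phi]\big|\le C_\Phi\,\mathcal E,$$
where $C_\Phi$ does not depend on the rule or on $n$.

**Proof.** For $\Phi=\varphi(X)\varphi(X')$, the expectation equals $2(\mathbb E_\nu\varphi)^2\,\mathrm{Cov}_{\varphi\nu}(\tau,X_v)$. Given polynomials $w_1,\dots,w_k$ as above, the function $\varphi_t=\prod_i(1+t_iw_i)$ is admissible for all small $t$. Moreover,
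$$\varphi_t(X)\varphi_t(X')=\prod_i\Big(1+t_i\big[w_i(X)+w_i(X')\big]+t_i^2\,w_i(X)w_i(X')\Big).$$
Each required product is a coefficient of such a polynomial in $t$. Interpolation on a small grid $\{-c,0,c\}^k$ writes it as a fixed linear combination of admissible cases. ∎

### A.5 Proof of Theorem 2a

Let $\mathcal E$ be the supremum of the risk over $\mathcal P_{\rm par}$. Lemma 4 gives $K\gtrsim\mathcal E^{-2}$. We first show that every bias path $R$ satisfies
$$\mathbb E\prod_{j\in R}\tilde X_j^2\lesssim\mathcal E.\tag{10}$$
We tilt one arm $z$ and give the other arm constant indices. The other arm then has no bias, so $|b_z|\lesssim\mathcal E$ by Lemma 4.

*Own covariates.* For $j\in O_z$, take $\xi=x_j$, $\zeta=0$ and no censoring. Then $b_z=\mathbb E_{\varphi\nu}m(X_j)-m(0)$. Comparing $\varphi=1$ with $\varphi=1+x_j/5$ gives $\mathrm{Cov}_\nu(m(X_j),X_j)\lesssim\mathcal E$. Since $m'\gtrsim1$ on $[-1,1]$, this yields $\mathbb E\tilde X_j^2\lesssim\mathcal E$.

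*Paths.* Let $v_1,\dots,v_k$ be a path from $U_z$ to $J_z$. Take $\xi=0$, $\zeta=x_{v_1}$ and $g_z=(2+x_{v_k})/4$. By Lemma 4, the hypothesis of Lemma 5 holds with $v=v_k$. For $\Phi=\prod_{i<k}\tilde X_{v_i}\tilde X_{v_{i+1}}$, the integrand in Lemma 5 is
$$\frac{\tau(X)-\tau(X')}{\tilde X_{v_1}}\ \prod_{i\le k}\tilde X_{v_i}^2.$$
The first factor is bounded below by a positive constant. This proves (10).

We now show that (10) forces the window to be small. Put $y_j=\mathbb E\log(2/|\tilde X_j|)$, which is finite and nonnegative. By Jensen's inequality, (10) gives
$$2\sum_{j\in R}y_j\ge\log(1/\mathcal E)-C_0$$
for every bias path, with $C_0=O(1)$. If the right side is positive, dividing $2y$ by it and truncating at $1$ gives a feasible point of (1). Hence, whatever its sign,
$$\sum_jy_j\ge\tfrac D2\log(1/\mathcal E)-O(1).\tag{11}$$

We use the logarithmic Hardy–Littlewood–Sobolev inequality (Carlen and Loss, 1992; Beckner, 1993). It states that there is an absolute constant $C_1$ such that every bounded, compactly supported probability density $u$ on $\mathbb R$ satisfies
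$$\iint u(s)u(t)\log\frac1{|s-t|}\,ds\,dt\le\int u\log u+C_1.$$
Let $u$ now be the density of $\nu$, with marginals $u_j$. Apply the inequality to each $u_j$, then use subadditivity of entropy and the bound $u\le n/(2K)$:
$$\sum_jy_j\le\sum_j\int u_j\log u_j+O(1)\le\int u\log u+O(1)\le\log(n/K)+O(1).$$
With (11), this gives $K/n\lesssim\mathcal E^{D/2}$. Since $K\gtrsim\mathcal E^{-2}$, we conclude that $\mathcal E^{2+D/2}\gtrsim1/n$. ∎

### A.6 Proof of Theorem 2b

Put $\varsigma_1=1$ and $\varsigma_0=-1$. A bounded nonconstant function on $\mathbb R$ is neither convex nor concave, so there are numbers $\xi_z$ with $\varsigma_zm''(\xi_z)>0$. Let $P^*$ be the test law with $\Pr(Z=z)=1/2$ and, in arm $z$,
$$f_z(x)\propto\exp\Big(\sum_{uv\in\Gamma_z}x_ux_v\Big),\qquad \xi=\xi_z+\gamma_1\sum_{j\in O_z}x_j,\qquad \zeta=\gamma_2\sum_{j\in U_z}x_j,$$
$$g_z=\tfrac12(1+\varsigma_z\gamma_3W),\qquad W=\sum_{j\in J_z}x_j.$$
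The small positive constants $\gamma_1,\gamma_2,\gamma_3$ will be chosen in that order. Until then, hidden constants do not depend on them.

Let $\kappa_z$ be the maximum of $\prod_{j\in R}h_j^2$ over paths $R$ from $U_z$ to $J_z$ in $\Gamma_z$. We show that $\varsigma_zb_z\gtrsim\alpha_z+\kappa_z$, so that the biases of the two arms cannot cancel. All expectations are under $\mu_z$.

*Step 1: positive correlations.* The law $\mu_z$ is invariant under $x\mapsto-x$. So $X$ has mean zero, even given all the $|X_j|$.

Expand $f_z$ in its power series, which has nonnegative coefficients. Every monomial has nonnegative mean under the window, so $\mathbb EX_uX_v\ge0$ for all $u,v$. If $R$ is a path from $u$ to $v$, one term in this expansion of $\mathbb EX_uX_v$ is the window mean of $\prod_{j\in R}x_j^2$. The inner box of Section A.1 then gives
$$\mathbb EX_uX_v\gtrsim\prod_{j\in R}h_j^2.\tag{12}$$

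*Step 2: bias without censoring.* We have
$$\Psi(\mathbb ES_z)-m(\xi_z)=\mathbb E\big[\chi(X)\,(m(\xi)-m(\xi_z))\big],$$
where $\chi=1$ for $\pi$ and $\chi=q_z/\mathbb Eq_z$ for $\Delta$. By Lemma 2, replacing $\chi$ by $1$ costs $O(\gamma_2\alpha_z)$. For small $\gamma_1$, Taylor's theorem and Step 1 give
$$\varsigma_z\,\mathbb E[m(\xi)-m(\xi_z)]\gtrsim\gamma_1^2\,\mathbb E\Big(\sum_{j\in O_z}X_j\Big)^2\gtrsim\gamma_1^2\alpha_z.$$

*Step 3: bias from censoring.* Let $\mathbf s(X)$ be the vector with entries $S_z(\frac12\mid X)$, $S_z(1\mid X)$, $\int_0^{1/2}S_z(t\mid X)\,dt$ and $\int_{1/2}^1S_z(t\mid X)\,dt$.

By (9), the difference $\Psi(\bar S_z)-\Psi(\mathbb ES_z)$ is a rational function of $\mathbb E\mathbf s$ and $\gamma_3\mathbb E[W\mathbf s]$. Its denominators are bounded below, and it vanishes when the second argument is zero. Its gradient in $(\mathbb E\mathbf s,\mathbb E[W\mathbf s])$ is therefore $O(\gamma_3)$. Freezing moves these means by $O(\alpha_z)$, by Lemma 2. Applying Lemma 4 to the frozen model gives
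$$\varsigma_z\big[\Psi(\bar S_z)-\Psi(\mathbb ES_z)\big]=c\,\gamma_3\,\mathrm{Cov}(W,\tau^\circ)+O(\gamma_3\alpha_z),$$
where $c\asymp1$ is positive and $\tau^\circ=1-S_z^\circ(\frac12\mid\cdot)$.

Taylor expansion in $\zeta$ gives
$$\tau^\circ(x)=c_0+c_1\gamma_2\sum_{j\in U_z}x_j+\varepsilon(x_{U_z}),\qquad c_1\asymp1,\quad\|\nabla\varepsilon\|_\infty\lesssim\gamma_2^2.\tag{13}$$
By Step 1, the linear part has covariance $\gtrsim\gamma_2\kappa_z$ with $W$.

For the remainder, condition on all the $|X_j|$. The conditional mean of $W$ is zero, and the conditional law is $f_z$ times a product measure. Lemma 3 gives $|\mathrm{Cov}(W,\varepsilon)|\lesssim\gamma_2^2\kappa_z$. Hence $\mathrm{Cov}(W,\tau^\circ)\gtrsim\gamma_2\kappa_z$ for small $\gamma_2$.

*Step 4: conclusion.* Steps 2 and 3 give, for a constant $c'>0$,
$$\varsigma_zb_z\ge\big(c'\gamma_1^2-O(\gamma_2+\gamma_3)\big)\alpha_z+c'\gamma_2\gamma_3\kappa_z.$$
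Fix $\gamma_1$, then take $\gamma_2$ and $\gamma_3$ small enough. We also take $\gamma_2$ small enough for Section A.7. Then $b_1-b_0\gtrsim\sum_z(\alpha_z+\kappa_z)$, and Lemma 4 gives the first inequality in (2).

Let $\mathcal E$ be the middle expression in (2). The argument for (11) applies to $y_j=\log(1/h_j)$. With (6), it gives $K/n\lesssim\mathcal E^{D/2}$. Since $K\ge\mathcal E^{-2}$, the second inequality follows. For learned rules, condition on the training set. ∎

### A.7 Proof of the Lower Bounds in Theorems 3a and 3b

**Theorem 3a.** Let $\mathcal E$ be the supremum of the risk over laws in $\mathcal P$ that have the survival curves of $P^*$. The window $\nu=\nu_{2K/n}$ is uniform on
$$\Big\{x\in\mathcal X:\ \sum_jx_j^2/\bar h_j^2\le1\Big\},\qquad \bar h_j=\bar\rho/\omega_j\in(0,\infty].$$
Let $M=\{j:\bar h_j\le1\}$, so that $h_j=1$ outside $M$. If $M$ is not a cut, then (2) gives $\mathcal E\gtrsim1$. So assume that it is. By (2), $h_j^2\lesssim\mathcal E$ on $\mathcal O$. We claim that also
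$$\prod_{j\in\{u,v\}}h_j^2\lesssim\mathcal E\qquad\text{for }u\in\partial_zU_z,\ v\in\partial_zJ_z.\tag{14}$$
Granting (14), the argument for (11), with the constraints (3) and $y_j=\log(1/h_j)$, gives $K/n\lesssim\mathcal E^{D_E/2}$. The theorem then follows from $K\gtrsim\mathcal E^{-2}$.

To prove (14), take a simple path from some $u'\in U_z$ to $u$ and one from some $v'\in J_z$ to $v$, each meeting $M$ only at its end. If $u=v$, their union contains a bias path whose only vertex in $M$ is $u$, and (2) gives (14).

Suppose that $u\ne v$. The two paths are then disjoint, because $M$ is a cut. Let $I$ be the set of their vertices outside $M$.

Tilt arm $z$ by an admissible $\varphi$, and take $g_z=(2+x_{v'})/4$. By (7), freezing both arms changes the biases by $O(\mathcal E)$. After freezing, the uncensored arm has no bias. Lemma 4 therefore gives $|\mathrm{Cov}_{\varphi\nu}(\tau^\circ,X_{v'})|\lesssim\mathcal E$.

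We apply Lemma 5 to
$$\Phi=(X_u+X_u')(X_v+X_v')\prod_{ij}\tilde X_i\tilde X_j\ \prod_{j\notin M}(1-X_j^2)^N(1-X_j'^2)^N,$$
where $ij$ ranges over the edges of the two paths, and $N=N(d)$ is chosen below. With $\Theta=\tilde X_{v'}\Phi$, the lemma gives
$$\big|\mathbb E[(\tau^\circ(X)-\tau^\circ(X'))\,\Theta]\big|\lesssim\mathcal E.\tag{15}$$
By construction, $\tilde X_{u'}\Theta=(X_u^2-X_u'^2)(X_v^2-X_v'^2)\,\Omega$, where
$$\Omega=\prod_{j\in I}\tilde X_j^2\prod_{j\notin M}(1-X_j^2)^N(1-X_j'^2)^N\ge0.$$

Let $y,y'$ be the coordinates of $X,X'$ outside $M$, and let $k=|M|$. Given $y$, the vector $(X_j/h_j)_{j\in M}$ is uniform in the $k$-dimensional ball of squared radius
$$\beta=1-\sum_{j\notin M}y_j^2/\bar h_j^2\in[1-|y|^2,\,1].$$
The moments of a uniform point in a ball give
$$\mathbb E\big[(X_u^2-X_u'^2)(X_v^2-X_v'^2)\,\big|\,y,y'\big]=h_u^2h_v^2\left[\frac{\beta^2+\beta'^2}{(k+2)(k+4)}-\frac{2\beta\beta'}{(k+2)^2}\right].$$
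The bracket is bounded, and it is strictly negative at $\beta=\beta'=1$. It therefore stays below a negative constant on a neighborhood of $y=y'=0$ that depends only on $d$. Outside this neighborhood, $\Omega$ is exponentially small in $N$.

The density of $y$ is proportional to $\beta_+^{k/2}$, so it is bounded below near $0$, uniformly in the weights. Integrating over $|y|,|y'|\le N^{-1/2}$ shows that $\mathbb E\Omega$ is at least a constant times a fixed negative power of $N$. A sufficiently large $N=N(d)$ thus gives
$$|\mathbb E[\tilde X_{u'}\Theta]|\gtrsim h_u^2h_v^2.$$

Finally, insert (13) into (15). Reversing the sign of coordinate $u'$ in both copies preserves their law and changes the sign of $\Theta$. So the linear terms with $j\ne u'$ contribute zero. By the same symmetry, the remainder contributes
$$O\big(\gamma_2^2\,h_{u'}\sup|\Theta|\big)=O(\gamma_2^2h_u^2h_v^2),$$
where the supremum is over the window. The term $j=u'$ has size $\gtrsim\gamma_2h_u^2h_v^2$, and it dominates for small $\gamma_2$. This proves (14). ∎

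**Theorem 3b.** Let $M$ be the support of $\omega$, and let $\mathcal E=\mathrm{Risk}(P^*)$. If $M$ is not a cut, then (2) gives $\mathcal E\gtrsim1$. Otherwise $M\supseteq\mathcal O\ne\emptyset$ and $|M|\ge D_F$.

The calipers on $M$ are comparable, with constants depending on $\omega$. Hence (2) gives $h_j^2\lesssim\mathcal E$ on all of $M$. By (6), $\mathcal E^{-2}/n\lesssim K/n\lesssim\mathcal E^{|M|/2}$, which proves the bound. ∎

### A.8 Proof of Proposition 1 and the Grid Values

Section A.3 showed that $D\le D_E$. Taking $a=1$ on a cut gives $D_E\le D_F$.

In each arm, at most $D-|\mathcal O|$ vertex-disjoint paths from $U_z$ to $J_z$ avoid $\mathcal O$. By Menger's theorem, at most that many vertices suffice to meet all such paths. Thus $D_F\le|\mathcal O|+2(D-|\mathcal O|)\le2D$. If the arms have the same paths, one separator serves both, and $D_F=D$.

For a fixed cut $M$, the program for $D_E$ is a fractional vertex cover problem with some coordinates fixed at $1$. It therefore has an optimum with values in $\{0,\frac12,1\}$ (Nemhauser and Trotter, 1974). Take such an optimal pair $(M,a)$.

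Each of $\partial_zU_z$ and $\partial_zJ_z$ meets every path from $U_z$ to $J_z$. If $a=1$ throughout one of these sets, select that set. Otherwise (3) forces $a\ge\frac12$ on both, and we select one by a fair coin, independently for the two arms. The selected sets together with $\mathcal O$ form a cut.

A vertex with $a_j=0$ is never selected. A vertex with $a_j=\frac12$ lies in at most one of the two sets of each arm, so it is selected with probability at most $\frac34$. Hence $D_F\le\frac32D_E$.

For the grids we omit the own covariate, which adds $1$ to each value. In both grids, $a=1/s$ is feasible and the $s$ rows are disjoint bias paths. So the value of (1) is $s$.

*Layered grid.* A set is a cut exactly when it contains a full column and a full row. The smallest cut therefore has $2s-1$ cells.

Given a cut, $\partial_0U_0$ contains its first full column, and $\partial_0J_0$ contains its last. A half-integral solution of (3) thus has either one column of weight $1$ or two columns of weight at least $\frac12$. The same holds for rows. The columns and the rows each account for total weight $s$, and at most $2$ is counted twice. So the total is at least $2s-2$.

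Weight $\frac12$ on the border of the array attains $2s-2$. Restoring the own covariate, $D_E/D=(2s-1)/(s+1)$, which tends to $2$.

*King's grid.* Let $M$ be a cut. For a cell $(i,j)\notin M$, put $\chi_1=0$ if a path avoiding $M$ joins it to the first row, and $\chi_1=1$ otherwise. Define $\chi_2$ likewise for the first column. Then
$$(i-\chi_1,\ j-\chi_2)\in\{1,\dots,s-1\}^2.$$
Two cells with the same image are equal or adjacent. They then share $(\chi_1,\chi_2)$, so they are equal. Hence $|M|\ge s^2-(s-1)^2=2s-1$, and a row together with a column attains this. The bound on $D_E$ follows from $D_E\ge\frac23D_F$. ∎

### A.9 Proof of Corollaries 1 and 2

**Corollary 1.** At $P^*$, the true coefficient weights have support $\mathcal O$. So $h_j=1$ along a bias path that avoids $\mathcal O$, and (2) applies.

For fitted weights and large $n$, with probability at least $1/2$ we have $\omega_j\asymp1$ on $\mathcal O$ and $\omega_j\lesssim n^{-1/4}$ elsewhere. Here constants may depend on the estimator. On this event, (6) gives $1/n\lesssim\min(1,\bar\rho)^{|\mathcal O|}$. Since $|\mathcal O|\ge4$, it follows that $\bar\rho\gtrsim n^{-1/4}$. Hence $h_j\gtrsim1$ outside $\mathcal O$. Now apply (2) conditionally on the training set. ∎

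**Corollary 2.** Let $I=A_0\cup A_1\cup B_0\cup B_1$. The indicator of $I$ is feasible in (1) for both estimands, so Section A.3 gives the upper bound.

For the lower bound, let $\mathcal E$ be the larger of the two worst-case risks. Then (10) holds for every singleton in $I$, with the same window. The rest of Section A.5 applies with $|I|$ in place of $D$. ∎
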